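# The Minimax Regret of Neural Contextual Bandits Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the neural contextual bandit problem with activations $\sigma_s(u)=\max(0,u)^s$. Existing guarantees for wide nets place the reward in the space of the neural tangent kernel. We instead let the reward be a two-layer net of any width and bounded norm. We determine the minimax regret, up to logarithmic factors, for every dimension $d$, smoothness $s$, horizon $T$ and number of actions $K$. To do so, (i) we show that every such net is uniformly close to a narrow net plus a spline whose partition has a short description, (ii) we give an algorithm that exploits this unknown partition under arbitrary fixed contexts, and (iii) we prove a matching lower bound. The rate has three regimes in $K$. With two actions its exponent is below $3/4$ in every dimension. In contrast, every kernel model that contains these nets, even approximately, has a minimax exponent that tends to $1$ as $d$ grows.

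## 1 Introduction

In a stochastic contextual bandit, an agent sees $K$ context vectors in each of $T$ rounds, picks one, and observes a noisy value of an unknown reward function there. The theory has moved from linear rewards (Abe and Long, 1999; Auer, 2002; Chu et al., 2011) to rewards in a reproducing kernel Hilbert space (RKHS) (Valko et al., 2013), and then to neural nets. Most guarantees for the last model come from replacing the net by a kernel. This leaves a basic question open: what is the regret when the reward is itself a neural net, and how does it depend on the smoothness of the activation?

### 1.1 Existing Results on Neural Contextual Bandits

Zhou et al. (2020) and Kassraie and Krause (2022) analyzed ReLU nets through the neural tangent (NT) kernel. Salgia, Vakili and Zhao (2022) extended this theory to $\sigma_s$. They obtained regret $\tilde O(T^{\frac{2d+2s-3}{2d+4s-4}})$, the rate of a Matérn kernel of smoothness $s-\frac12$.

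These rates require a reward of bounded norm in the RKHS of the NT kernel. That space lies in the Sobolev space of order $s+\frac{d-2}{2}$ on the sphere (Vakili et al., 2021; Holzmüller and Schölpple, 2026). A single neuron has Sobolev order below $s+\frac12$, so for $d\ge3$ the assumption excludes even a net with one neuron.

Outside the kernel regime, Xu et al. (2024) treat a fixed number of ReLU neurons, and Dong et al. (2021) prove lower bounds exponential in $d$ for continuous actions. For bounded-norm nets of arbitrary width, known tools give two bounds:

$$\tilde O\Big(K^{\frac{d+2s}{4d+4s-2}}\,T^{\frac12+\frac{d-1}{4d+4s-2}}\Big)\qquad\text{and}\qquad \tilde O\Big(T^{\frac{d+s-1}{d+2s-1}}\Big).\tag{1}$$

The first follows by running Exp4 (Auer et al., 2002) on a uniform cover obtained from Matoušek (1996) and Siegel (2023); see also Foster and Rakhlin (2020). The second comes from local polynomial methods for Hölder functions, as in Liu et al. (2021). These are the best bounds we know of for this class.

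### 1.2 Contribution

Theorems 3 and 4 show that the minimax regret is as follows, up to logarithmic factors.

| Number of actions | Minimax regret |
|---|---|
| $2\le K\le T^{\frac{d-2}{d+2s+1}}$ | $\sqrt T\,(KT)^{\frac{d-1}{4d+4s-2}}$ |
| $T^{\frac{d-2}{d+2s+1}}\le K\le T^{\frac{d-1}{d+2s-1}}$ | $\sqrt T\,(K^2T)^{\frac{d-1}{6d+4s-6}}$ |
| $K\ge T^{\frac{d-1}{d+2s-1}}$ | $T^{\frac{d+s-1}{d+2s-1}}$ |

The bounds in (1) are therefore tight only at the two ends. Both lose a polynomial factor whenever $K=T^\kappa$ with $0<\kappa<\frac{d-1}{d+2s-1}$. The last row is the Matérn rate with smoothness $s$, where the NT correspondence gives $s-\frac12$.

Theorem 5 shows that no choice of kernel recovers these rates. Any RKHS ball, enlarged by a misspecification allowance until it contains the neurons, has minimax regret $\tilde\Omega(T^{\frac{2d+2s-1}{2d+4s}})$ with two actions.

The upper bound rests on a structure theorem for nets (Theorem 1) and on an algorithm, NeuralAudit, that pays a factor $K$ for selecting a partition but not for estimating its cells.

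The results are statistical: NeuralAudit enumerates exponentially large sets, and constants depend on $d$ and $s$. Our class differs from the NT ball, so the results do not subsume those of Salgia et al.

### 1.3 Other Related Work

Bounded-norm nets have been studied in approximation and regression by Bach (2017), Parhi and Nowak (2023), and Siegel and Xu (2024), including their advantage over linear methods. Approximation by a library of linear spaces goes back to Temlyakov (1998). Ma and Scarlett (2026) prove a general lower bound for non-contextual kernel bandits. Jin (2026) shows that contexts which react to the agent change the minimax rate already for linear rewards. We consider contexts fixed in advance.

## 2 Preliminaries and Problem Formulation

In round $t$ the agent sees a *menu* $\{x_{t,1},\dots,x_{t,K}\}$, chooses $a_t$, and observes $y_t=h(x_{t,a_t})+\xi_t$. Its regret is

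$$R(T)=\sum_{t=1}^T\Big(\max_a h(x_{t,a})-h(x_{t,a_t})\Big).$$

**Assumption 1.** (i) The contexts are arbitrary points of $\mathbb S^{d-1}$, fixed before play and revealed round by round. (ii) The reward $h$ belongs to the class $\mathcal F_s$ defined below. (iii) The $\xi_t$ are independent, centered and $1$-sub-Gaussian.

Let $R^*(T,K)$ be the minimax expected regret under Assumption 1. Throughout, $d,K,T\ge2$, $s\ge1$ is an integer, and $D=d-1$. Constants $c,C$ depend only on $d,s$. The symbols $\tilde O,\tilde\Omega$ also hide powers of $\log(KT)$. We write $\|g\|_A=\max_{x\in A}|g(x)|$. In upper bounds we assume $KT$ exceeds a constant, since otherwise $R(T)\le 2T$ suffices.

### 2.1 The Neural Net Model

The class $\mathcal F_s$ is the uniform closure of the nets

$$x\mapsto\sum_{i=1}^m v_i\,\sigma_s(w_i^\top x),\qquad m\in\mathbb N,\quad \sum_{i}|v_i|\,\|w_i\|^s\le1 .$$

This is the one-hidden-layer architecture of Salgia et al., with a norm bound in place of closeness to a random initialization. Its members are bounded by $1$.

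### 2.2 Effective Dimension

The following quantity takes the place of the information gain. For $0<\varepsilon\le1$ let

$$N_K(\varepsilon)=\min\Big\{\varepsilon^{-D/s},\ \max\big\{(K/\varepsilon^2)^{\frac{D}{D+2s+1}},\ (K/\varepsilon)^{\frac{D}{D+s}}\big\}\Big\}.$$

If $K\ge\varepsilon^{-D/s}$, it equals $\varepsilon^{-D/s}$. Otherwise it equals the inner maximum and is at least $K$.

Let $\varepsilon_*\in[T^{-1/2},1]$ solve $N_K(\varepsilon)=T\varepsilon^2$. Solving for each of the three terms gives

$$N^*:=T\varepsilon_*^2=\min\Big\{T^{\frac{D}{D+2s}},\ \max\big\{(KT)^{\frac{D}{2D+2s+1}},\ (K^2T)^{\frac{D}{3D+2s}}\big\}\Big\}.\tag{2}$$

The table in Section 1.2 lists $\sqrt{TN^*}$.

## 3 Approximation Error and Confidence Bounds

Let $L=\lceil C\log(KT)\rceil$, with $C$ large. Let $\phi(x)\in\mathbb R^q$ list the monomials of degree at most $L$, each multiplied by $(KT)^{CL}$. Then $q$ and $\log\|\phi(x)\|$ are $\tilde O(1)$. Below, *polynomial* means $\theta^\top\phi$ with $\|\theta\|\le1$.

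For a function $f$ and a partition $\mathcal P$ of the sphere, the pair $(f,\mathcal P)$ *describes $h$ to accuracy $\eta$* if, on each cell, $h-f$ is uniformly within $\eta$ of a polynomial.

**Theorem 1.** *Let $(KT)^{-2}\le\eta\le1$. There is $N=\tilde O(N_K(\eta))$ for which the following holds.*

*(a) If $K\ge\eta^{-D/s}$, one pair $(0,\mathcal P_0)$ with at most $N$ cells describes every $h\in\mathcal F_s$ to accuracy $\eta$.*

*(b) Otherwise $N\ge K$, and there are three libraries as below. For every $h\in\mathcal F_s$, each of them contains a description of $h$ to accuracy $\eta$.*

| Library | Partition | Number of cells | Log of library size |
|---|---|---|---|
| $\mathcal C$, pairs $(f,\mathcal P)$ | varies | $\le N$ | $\le N/K$ |
| $\mathcal B_1$, functions $f$ | fixed, $\mathcal P_1$ | $\le\sqrt K\,N$ | $\le N/K$ |
| $\mathcal B_0$, functions $f$ | fixed, $\mathcal P_0$ | $\le N$ | $\le N/\sqrt K$ |

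The theorem follows from the next lemma. A *cap* is a set $\{x\in\mathbb S^{d-1}:w^\top x>\theta\}$. The *cells* of a family of caps are the classes of points that lie in exactly the same caps. The *$G$-grid* consists of the cells of the caps $\{x_i>j/G\}$ with $i\le d$ and $|j|\le G$. These cells have diameter at most $\sqrt d/G$.

**Lemma 1.** *Let $\eta$ be as above and let $G,n\le(KT)^{3d}$ be positive integers.*

*(i) There are $e^{\tilde O(n)}$ pairs $(f,\mathcal P)$, with $f$ a net of width $n$ and $|\mathcal P|=O(G^D)$, such that every $h\in\mathcal F_s$ is described by one of them to accuracy*
$$\eta/2+\tilde O\big(G^{-s}(n\min\{n,G\})^{-1/2}\big).$$

*(ii) There are $e^{\tilde O(n)}$ functions $f$ such that every $h\in\mathcal F_s$ is described by one of them and the $G$-grid to accuracy*
$$\eta/2+\tilde O\big(G^{-s}n^{-\frac12-\frac1{2D}}\big).$$

Part (i) cuts the sphere along $r$ neurons sampled from $h$. This creates up to order $r^D$ cells, each crossed by few of the other neurons, yet takes only $\tilde O(r)$ bits to specify. The proof combines random arrangements (Clarkson, 1987; Haussler and Welzl, 1987) with Maurey's sampling argument (see Makovoz, 1996). It is given in Appendix A.

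**Confidence Intervals.** A *store* $S$ is a growing list of points from one cell. Put $V=I+\sum_{u\in S}\phi(u)\phi(u)^\top$. The store *covers* $x$ if $\phi(x)^\top V^{-1}\phi(x)\le\eta^2$. It receives at most one point per round, and only a point it does not cover. For a covered $x$, its *interpolation weights* are $\alpha_u=\phi(u)^\top V^{-1}\phi(x)$.

**Lemma 2.** *A store never holds more than $k=\tilde O(\eta^{-2})$ points. Suppose $(f,\mathcal P)$ describes $h$ to accuracy $\eta$, and let $S$ and a covered point $x$ lie in one cell of $\mathcal P$.*

*(i) $\|\alpha\|_2\le\eta$ and $\big|(h-f)(x)-\sum_u\alpha_u(h-f)(u)\big|=\tilde O(\eta)$.*

*(ii) Suppose each stored point is played when it is added, giving reward $y_u$. With probability $1-(KT)^{-C}$, the local estimate*
$$\hat h_{f,\mathcal P}(x)=f(x)+\sum_u\alpha_u\big(y_u-f(u)\big)$$
*is within $\tilde O(\eta)$ of $h(x)$, at all times and for all covered $x$ in the cell.*

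We also need to combine predictions so that the result is accurate on a whole menu.

**Theorem 2.** *Let $\mathcal E$ be a finite set of experts and $0<\varepsilon\le1$. In round $t$, a finite set $U_t$ and predictions $f_{t,e}:U_t\to[-1,1]$ are revealed, and both may depend on the past. Then at most one point is sampled, each point of $U_t$ having conditional probability exactly $p$. There is a rule that outputs $\hat f_t:U_t\to[-1,1]$ before the sampling and satisfies, for every $e\in\mathcal E$,*
$$\mathbb E\sum_t\big(\|\hat f_t-h\|_{U_t}-4\varepsilon\big)_+\le\frac{5\log|\mathcal E|}{p\,\varepsilon}+2\,\mathbb E\sum_t\big(\|f_{t,e}-h\|_{U_t}-\varepsilon\big)_+ .$$

We call this rule an *aggregator*. The expert's error is not multiplied by any power of $|U_t|$. The proof, in Appendix C, uses the balancing idea of defensive forecasting (Vovk et al., 2005).

## 4 Algorithm

NeuralAudit is organized in levels of increasing accuracy, like the Sup algorithms of Auer (2002) and Chu et al. (2011). A level either *keeps* a round and plays an action, or *passes* it on with a forecast for the whole menu.

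The intuition for one level is as follows. At accuracy $\varepsilon$, learning one bit about $h$ by uniform exploration takes about $K/\varepsilon^2$ rounds. Learning one cell of a known partition takes about $1/\varepsilon^2$. The library $\mathcal C$ makes both totals equal to $N/\varepsilon^2$. However, the agent cannot explore the cells of every candidate partition. Scattered samples also say little about which partition is right, because errors of opposite signs in different cells cancel.

The level therefore groups the visits to each cell of the fixed partition $\mathcal P_1$ into blocks. It samples a small random set of blocks intensively, and we call these blocks *audited*. Candidate descriptions vote on block averages, and the audits expose wrong votes. The other two libraries do the rest: $\mathcal B_1$ predicts variation inside a cell, and $\mathcal B_0$ handles cells that have had few visits. Appendix D specifies the routine Level$(\varepsilon)$.

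**Algorithm 1: NeuralAudit**

1. Set $\Lambda=4^{s+1}$ and $\varepsilon_j=\Lambda^{-j}$. Let $J$ be the least $j\ge1$ with $\varepsilon_j\le\varepsilon_*$. Start independent routines Level$(\varepsilon_1),\dots,$ Level$(\varepsilon_J)$.
2. In each round, let $A^1$ be the menu and $\hat h^0=0$. For $j=1,\dots,J$:
   - Give Level$(\varepsilon_j)$ the menu $A^j$ and the baseline $\hat h^{j-1}$.
   - If it keeps the round, play its action, show the reward to this level only, and end the round.
   - Otherwise receive $\hat h^j$ and set $A^{j+1}=\{x\in A^j:\hat h^j(x)\ge\max_{A^j}\hat h^j-8\varepsilon_j\}$.
3. If every level passes, play any point of $A^{J+1}$.

**Theorem 3.** *Under Assumption 1, NeuralAudit satisfies $\mathbb E R(T)=\tilde O(\sqrt{TN^*})$, with $N^*$ given by (2).*

## 5 Lower Bounds

**Theorem 4.** *For all $K,T\ge2$, $R^*(T,K)\ge c\sqrt{TN^*}$, even with standard Gaussian noise.*

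The hard instances hide one bump in each of $n$ menus, in the pattern of Abe and Long (1999). A sum of $n$ bumps of height $1$ and radius $\delta$ is a net of norm $O(\delta^{-s}\min\{\sqrt{n/\delta},\,n\})$. The two branches of this minimum give the first two regimes, and $n=1$ gives the third.

**Theorem 5.** *Let $\mathcal H$ be any RKHS on the sphere and $B,\zeta\ge0$, all possibly depending on $T$. Suppose every neuron $\sigma_s(w^\top\cdot)$ with $\|w\|=1$ is uniformly within $\zeta$ of a function of $\mathcal H$-norm at most $B$. Then every policy has expected regret*
$$\tilde\Omega\Big(T^{\frac{2d+2s-1}{2d+4s}}\Big)$$
*on some two-action instance whose mean rewards lie in $[-1,1]$ and are, at all contexts, within $\zeta$ of one function of $\mathcal H$-norm at most $B$.*

By (2), nets thus have polynomially smaller minimax regret than every kernel model containing them, whenever $K\le T^\kappa$ with $\kappa<\frac{2d-3}{2d+4s}$. Theorem 5 limits the guarantees that follow from a kernel assumption. It makes no claim about how a particular kernel algorithm behaves on a particular net. Its proof is related to the quadratic hull argument of Donoho et al. (1990). Both theorems are proved in Appendix E.

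## 6 Conclusion

We determined, up to logarithmic factors, how the minimax regret for bounded-norm two-layer nets depends on the horizon, the number of actions and the smoothness of the activation. Polynomial-time algorithms, deeper nets and contexts that react to the agent remain open.

# Appendix

Appendix A proves Theorem 1, and Appendix B proves the helper lemmas. Appendix C proves Theorem 2. Appendix D completes the algorithm and proves Theorem 3. Appendix E proves the lower bounds.

##  A Proof of Theorem 1

### A.1 Proof Preliminaries

**Lemma 3.** *(i) Any $r$ caps have $O(r^D)$ cells.*

*(ii) Let $H$ be a random member of a family of $(KT)^{O(1)}$ caps. For every $r$, there are $r$ caps in the family such that any two points in a common cell are separated by $H$ with probability $\tilde O(1/r)$.*

*(iii) Let $Y$ be a random function on $(KT)^{O(1)}$ points, with $|Y|\le a$ and $\Pr(Y(x)\neq0)=\tilde O(1/r)$ at each point. If $n\ge r$, some $n$ realizations of $Y$ have an average within $\tilde O(a/\sqrt{rn})$ of $\mathbb EY$ at every point.*

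Fix an $(\eta/C)$-net $\mathcal W$ of the sphere, of size $(KT)^{O(1)}$. Given $h\in\mathcal F_s$, round its inner weights to $\mathcal W$, and add cancelling pairs of neurons to make the total mass $1$. Then $h$ is uniformly within $\eta/4$ of

$$h_0(x)=\mathbb E[v\,\sigma_s(w^\top x)],$$

for a random pair $(v,w)\in\{\pm1\}\times\mathcal W$. We write $\mathbb E_n$ for an average over $n$ realizations.

### A.2 Proof of Lemma 1

**Part (i).** Let $r=\min\{n,G\}$. Apply Lemma 3(ii) to the random hemisphere $\{w^\top x>0\}$, and let $\mathcal P$ be the $G$-grid refined by the $r$ resulting hemispheres. It has $O(G^D)$ cells by Lemma 3(i).

Choose a representative in each cell, and let $\bar x$ be the representative of the cell of $x$. Write

$$\sigma_s(w^\top x)=\mathbb 1\{w^\top\bar x>0\}(w^\top x)^s+\Delta_w(x).\tag{3}$$

The first term is a polynomial on each cell. The remainder vanishes unless the hemisphere separates $x$ from $\bar x$, in which case $|w^\top x|\le\|x-\bar x\|$. Hence $|\Delta_w(x)|\le(\sqrt d/G)^s$, and $\Delta_w(x)\ne0$ with probability $\tilde O(1/r)$.

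Refine $\mathcal P$ by all the hemispheres of $\mathcal W$ and by a grid of mesh $\eta/C$, and take one test point from each piece. There are $(KT)^{O(1)}$ pieces, and on each of them every $\Delta_w$ varies by at most $\eta/8$. Lemma 3(iii) therefore gives $n$ realizations with

$$\sup_x\big|(\mathbb E-\mathbb E_n)[v\Delta_w(x)]\big|\le\eta/4+\tilde O\big(G^{-s}/\sqrt{rn}\big).$$

By (3), the net $f=\mathbb E_n[v\sigma_s(w^\top\cdot)]$ and the partition $\mathcal P$ describe $h$ as claimed. They are specified by $n$ signed elements and $r\le n$ unsigned elements of $\mathcal W$.

**Part (ii).** Let $\Phi$ be the standard normal distribution function. Write

$$\sigma_s(u)=u^s\Phi(Gu)+G^{-s}\psi(Gu),\qquad \psi(u)=u^s\big(\mathbb 1\{u>0\}-\Phi(u)\big).$$

*The first term.* Fourier inversion gives $\sup|\Phi^{(j)}|\le\sqrt{j!}$. On a grid cell, $Gw^\top x$ varies by at most $\sqrt d$. So the Taylor expansion of $\Phi$ with $j=L-s$ terms has error at most $d^{j/2}/\sqrt{j!}\le\eta/8$ there. After multiplication by $(w^\top x)^s$, its monomial coefficients have total size at most $L(CG)^L$. The contribution of this term to $h_0$ is thus within $\eta/8$ of a polynomial on each cell.

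*The second term.* The function $\psi$ is bounded, Lipschitz and of bounded variation. Replace $u\mapsto G^{-s}\psi(Gu)$ on $[-1,1]$ by a step function with steps of length $\eta/C$. Up to error $\eta/8$, the contribution of this term to $h_0$ becomes

$$C_0G^{-s}\,\mathbb E[v\,\mathbb 1_H(x)].$$

Here $C_0$ is a constant, $v$ is a random sign, and $H$ is a random cap from a fixed family of size $(KT)^{O(1)}$.

Apply Lemma 3(ii) with $r=\lceil n^{1/D}\rceil\le n$. This gives $O(n)$ cells, with representatives $\bar x$. Apply Lemma 3(iii) to $v(\mathbb 1_H(x)-\mathbb 1_H(\bar x))$, with one test point in each cell of the whole family. Uniformly in $x$,

$$\mathbb E[v\mathbb 1_H(x)]=\mathbb E_n[v\mathbb 1_H(x)]+(\mathbb E-\mathbb E_n)[v\mathbb 1_H(\bar x)]+\tilde O\big((rn)^{-1/2}\big).$$

The middle term takes $O(n)$ values in $[-2,2]$. Round them to multiples of $1/n$, and let $f$ be $C_0G^{-s}$ times the sum of the first term and the rounded middle term. This function is specified by $\tilde O(n)$ bits and has the stated accuracy. ∎

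### A.3 Choice of Parameters

For part (a) of Theorem 1, apply (3) to the $G$-grid alone, with $G=\lceil C\eta^{-1/s}\rceil$.

For part (b), let $M\ge N_K(\eta)\ge K$ and put

$$E_1=KM^{-\frac{D+s}{D}},\qquad E_2=\sqrt K\,M^{-\frac{D+2s+1}{2D}}.$$

Both are at most $\eta$ when $M=N_K(\eta)$, and both decrease polynomially in $M$. Apply Lemma 1 with the following parameters, rounded up.

| Library | Part | $G^D$ | $n$ | Error term, up to $\tilde O(1)$ |
|---|---|---|---|---|
| $\mathcal C$ | (i) | $M$ | $M/K$ | $\max\{E_1,E_2\}$ |
| $\mathcal B_1$ | (ii) | $\sqrt K M$ | $M/K$ | $E_2K^{\frac{1-s}{2D}}\le E_2$ |
| $\mathcal B_0$ | (ii) | $M$ | $M/\sqrt K$ | $E_2K^{\frac{1-D}{4D}}\le E_2$ |

A suitable $M=\tilde O(N_K(\eta))$ makes all three error terms at most $\eta/2$. A suitable $N=\tilde O(M)$ then gives the stated sizes. ∎

## B Proof of Helper Lemmas

### B.1 Proof of Lemma 2

Each addition multiplies $\det V$ by more than $1+\eta^2$, while $\log\det V\le q\log(1+T\max\|\phi\|^2)=\tilde O(1)$. This bounds the size of a store.

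For a covered $x$,

$$\|\alpha\|_2^2=\phi(x)^\top V^{-1}(V-I)V^{-1}\phi(x)\le\eta^2,$$

so $\|\alpha\|_1\le\eta\sqrt k=\tilde O(1)$. Also $\phi(x)-\sum_u\alpha_u\phi(u)=V^{-1}\phi(x)$, which has norm at most $\eta$. The error in (i) is therefore at most $(2+\|\alpha\|_1)\eta$.

For (ii), use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictably chosen points and $1$-sub-Gaussian noise, it states that with probability $1-\delta$, at all times,

$$\Big\|\sum_u\xi_u\phi(u)\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\delta).$$

Cauchy–Schwarz then gives $|\sum_u\alpha_u\xi_u|=\tilde O(\eta)$. ∎

### B.2 Proof of Lemma 3

Stereographic projection turns caps into sign conditions on quadratic polynomials in $D$ variables. Any $r$ such polynomials have $O(r^D)$ sign patterns (Matoušek, 2002, Theorem 6.2.1). This proves (i).

For (ii), draw $r$ independent copies of $H$. Two points that $H$ separates with probability above $\gamma$ stay together with probability at most $e^{-\gamma r}$. By (i), the whole family has $(KT)^{O(1)}$ cells. A union bound over pairs of these cells succeeds with $\gamma=C\log(KT)/r$.

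For (iii), $Y(x)$ has variance $\tilde O(a^2/r)$. Bernstein's inequality and a union bound give deviation $\tilde O(a/\sqrt{rn}+a/n)$ with positive probability. ∎

## C Proof of Theorem 2

Let $m(u)=\min\{1,(u/\varepsilon-2)_+\}$, and define the convex function $\Psi(v)=\int_0^{\|v\|_\infty}m(u)\,du$. Start with weights $W_e=1$.

In each round, let $\hat f$ minimize $\sum_eW_e\Psi(f_e-\hat f)$ over $\mathbb R^{U_t}$. Clipping to $[-1,1]$ does not increase this objective, so we may take $|\hat f|\le1$. Put $v_e=f_e-\hat f$ and $m_e=m(\|v_e\|_\infty)$. By optimality, there are subgradients $\chi_e\in\partial\Psi(v_e)$ with

$$\sum_eW_e\chi_e=0,\qquad\|\chi_e\|_1\le m_e,\qquad\langle\chi_e,v_e\rangle=m_e\|v_e\|_\infty .$$

Let $\lambda=\varepsilon/5$. If $x$ is sampled and gives reward $y$, multiply $W_e$ by

$$\exp\big(\lambda\chi_e(x)(y-\hat f(x))-5\lambda^2\chi_e(x)^2\big).$$

**The total weight.** Put $z=\lambda\chi_e(x)(h-\hat f)(x)$. Then $|z|\le2/5$ and $z^2\le4\lambda^2\chi_e(x)^2$. By sub-Gaussianity, the multiplier has conditional mean at most $e^{z-z^2}\le1+z$. Since $\sum_eW_e\chi_e(x)=0$, the total weight is a supermartingale. Jensen's inequality gives $\mathbb E\log W_e\le\log|\mathcal E|$ at the end, that is,

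$$p\lambda\,\mathbb E\sum_t\Big(\langle\chi_e,h-\hat f\rangle-\varepsilon\|\chi_e\|_2^2\Big)\le\log|\mathcal E|.\tag{4}$$

**One round.** Let $b=(\|f_e-h\|_{U_t}-\varepsilon)_+$. Since $\|\chi_e\|_2^2\le m_e$, the summand in (4) is at least

$$m_e\big(\|v_e\|_\infty-\|f_e-h\|_{U_t}-\varepsilon\big)\ge m_e(\|v_e\|_\infty-2\varepsilon)-b\ge(\|v_e\|_\infty-3\varepsilon)_+-b.$$

The triangle inequality gives $(\|\hat f-h\|_{U_t}-4\varepsilon)_+\le(\|v_e\|_\infty-3\varepsilon)_++b$. Substituting both bounds into (4) proves the theorem. ∎

## D Additional Details on NeuralAudit

### D.1 Pseudo Code

Fix a level with accuracy $\varepsilon$, and set $\beta=\varepsilon/(5q)$. Let $\eta=\varepsilon/\log^C(KT)$, with $C$ so large that every error of order $\tilde O(\eta)$ below is at most $\beta/2$. Take $N=\tilde O(N_K(\varepsilon))$ and the libraries from Theorem 1.

In case (a) of that theorem the level is simple. It has one store for each cell of $\mathcal P_0$. If some menu point is uncovered, it keeps the round, plays that point and stores it. Otherwise it passes with forecast $\hat h_{0,\mathcal P_0}$, clipped to $[-1,1]$.

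In case (b), put

$$\rho=\min\{1,\varepsilon^{-1}\sqrt{N/T}\},\qquad\gamma=1/(2Kk),\qquad \ell=\lceil C\log(KT)\rceil.$$

The level maintains four kinds of objects.

- **Sample stores.** There is one for each cell of $\mathcal P_0$ and for each cell of each partition in $\mathcal C$. They hold played points and their rewards.
- **Blocks.** Each $Q\in\mathcal P_1$ has stores $S_{Q,1},S_{Q,2},\dots$, which hold menu points whether or not these were played. Each block is *audited* independently with probability $\rho/K$.
- **Voters.** These are the triples $(f,\mathcal P,f')\in\mathcal C\times\mathcal B_1$, each with initial weight $1$. A voter *abstains* at $x$ if the sample store of the $\mathcal P$-cell of $x$ does not cover $x$.
- **Aggregators.** $\mathrm{Agg}_0$ has experts $\mathcal B_0$ and accuracy $\beta$. $\mathrm{Agg}_1$ has experts $\mathcal B_1$ and accuracy $\varepsilon$.

A *spanner* of a finite set is a subset of at most $q$ points such that every $x$ in the set satisfies $\phi(x)=\sum_u\alpha_u\phi(u)$ with $|\alpha_u|\le1$. A basis of maximum volume is a spanner (Awerbuch and Kleinberg, 2008). All ties are broken by fixed rules.

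**Algorithm 2: one round of Level$(\varepsilon)$, with menu $A$ and baseline $g$**

1. **Update the blocks.** Each $Q\in\mathcal P_1$ that meets $A$ receives a *visit*. Find the first block of $Q$ that fails to cover some point of $A\cap Q$, and add one such point to it.
   - If this block is $S_{Q,1}$, the visit is *young*. Choose a spanner of $A\cap Q$.
   - Otherwise the visit is *old*. The preceding block, its *parent*, covers all of $A\cap Q$.

   For $x\in A\cap Q$ and any function $f$, write $If(x)=\sum_u\alpha_uf(u)$, with the weights of the spanner or of the parent.

2. **Classify the round.** It is *crowded* if it has more than $\sqrt K$ young visits. Otherwise, call $x\in A$ *unresolved* if its $\mathcal P_0$ store does not cover it, or if the voters abstaining at $x$ hold at least half of the weight. The round is *uncertain* if it has an unresolved point, and *regular* if not.

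3. **Forecast** (regular rounds only). First form an estimate $\hat\tau$ of $Ih$.
   - Run $\mathrm{Agg}_0$ on the spanner points, with expert $f$ predicting $\hat h_{f,\mathcal P_0}$ clipped to $[-1,1]$. Call its output $\hat f^0$. On young visits set $\hat\tau=I\hat f^0$.
   - On old visits, each voter that does not abstain at $x$ votes $\hat h_{f,\mathcal P}(x)-f'(x)+If'(x)$. Let $\hat\tau(x)$ be the weighted median vote.

   Then run $\mathrm{Agg}_1$ on $A$, with expert $f'$ predicting $\hat\tau+f'-If'$ clipped to $[g-4\Lambda\varepsilon,\,g+4\Lambda\varepsilon]\cap[-1,1]$. Call its output $\hat h$.

4. **Correct** (regular rounds only). For each $x$ with an audited parent, compute
$$\tilde\tau(x)=4\ell\sum_{u\in\text{parent}}\alpha_u\,y_u\,\mathbb 1\{u\text{ was played in step 5(b) when added}\}.$$
Take the first $x$, if any, with $|\hat\tau(x)-\tilde\tau(x)|>2\beta$. If $\hat\tau(x)>\tilde\tau(x)$, give weight zero to all voters that voted at least $\hat\tau(x)$. Otherwise do so for all that voted at most $\hat\tau(x)$.

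5. **Explore.** Choose one of four options uniformly at random.
   - (a) If the round is uncertain, play the first unresolved point $x$. Multiply the weight of each voter abstaining at $x$ by $1-\gamma$. Add $x$ to every sample store whose cell contains $x$ and which does not cover it.
   - (b) Among the points just added to audited blocks, play each of the first $\ell$ with probability $1/\ell$.
   - (c) If the round is regular, play each spanner point with probability $1/(q\sqrt K)$, and update $\mathrm{Agg}_0$.
   - (d) If the round is regular, play each point of $A$ with probability $\rho/K$, and update $\mathrm{Agg}_1$.

6. **Keep or pass.** Step 5 plays at most one point. If it plays one, keep the round. If it plays none, pass a regular round with forecast $\hat h$, and keep any other round by playing an arbitrary point of $A$.

The voting follows the trade-off between mistakes and abstentions of Sayedi et al. (2010). The blocks resemble the disjoint subsequences of Russo and Van Roy (2013).

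### D.2 Guarantee for One Level

**Lemma 4.** *Run Level$(\varepsilon)$ on a fixed sequence of at most $T$ menus $A_t$ and baselines $g_t:A_t\to[-1,1]$. Let $Z$ be the number of kept rounds, and put*
$$X_{\rm in}=\sum_t(\|g_t-h\|_{A_t}-4\Lambda\varepsilon)_+,\qquad X_{\rm out}=\sum_{t\ \rm passed}(\|\hat h_t-h\|_{A_t}-4\varepsilon)_+ .$$
*With $F(\varepsilon)=\sqrt{TN_K(\varepsilon)}+N_K(\varepsilon)/\varepsilon$,*
$$\varepsilon\,\mathbb EZ=\tilde O(F(\varepsilon)),\qquad \mathbb EX_{\rm out}\le2X_{\rm in}+\tilde O(F(\varepsilon)).$$

*Proof.* Case (a) follows directly from Lemma 2, so consider case (b). Put $n=N/K\ge1$. Fix a description of $h$ in each library, and call the corresponding experts and voter *true*. Write $f'_*$ for the true member of $\mathcal B_1$.

Step 1 of Algorithm 2 depends only on the menus. Hence the blocks and the operator $I$ are deterministic.

**Accuracy of the estimates.** By Lemma 2(i) and the spanner property,

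$$|(h-f'_*)-I(h-f'_*)|\le\beta/2\quad\text{on every menu}.\tag{5}$$

The following three statements hold together with probability at least $1-1/T$.

- (E1) In every round, at most $\ell$ receiving blocks and at most $\ell$ parents are audited. Each count is binomial with mean at most $1$.
- (E2) $|\tilde\tau(x)-Ih(x)|\le\beta$ whenever the parent is audited. Condition on audit indicators satisfying (E1). The points of a block come from distinct rounds, and each is played in step 5(b) independently with probability exactly $1/(4\ell)$. So $\tilde\tau(x)$ is unbiased and sub-Gaussian with parameter $O(\ell\|\alpha\|_2)=\tilde O(\eta)$.
- (E3) The local estimates of the true members of $\mathcal C$ and $\mathcal B_0$ are within $\beta/2$ of $h$ wherever they are defined. This is Lemma 2(ii) for at most $2N$ stores.

By (5) and (E3), every vote of the true voter is within $\beta$ of $Ih(x)$. Events of probability $O(1/T)$ contribute $O(1)$ to the expectations below, and we omit them.

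**Plays in step 5(a), and corrections.** By (E2), the true vote is within $2\beta$ of $\tilde\tau(x)$. So step 4 never removes the true voter. Each time its weight is reduced in step 5(a), one of its stores grows. Its weight thus stays above $(1-\gamma)^{Nk}\ge e^{-n}$. The total weight starts at no more than $e^{2n}$.

A play in step 5(a) either enlarges a $\mathcal P_0$ store or multiplies the total weight by at most $1-\gamma/2$. So there are at most $Nk+6n/\gamma=13Nk$ such plays.

In a regular round, the voters that do not abstain hold at least half of the weight. A correction therefore removes at least a quarter of it. So there are at most $3n/\log(4/3)\le11n$ corrections.

**Kept rounds.** There are at most $\sqrt KNk$ young visits. Hence at most $Nk$ rounds are crowded, and step 5(c) makes at most $Nk$ plays in expectation. Each uncertain round leads to a play in step 5(a) with probability $1/4$, so there are $O(Nk)$ uncertain rounds in expectation. Steps 5(b) and 5(d) make at most $\rho T$ plays in expectation. Thus $\mathbb EZ=O(Nk+\rho T)$, which is the first claim.

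**Blocks that are not audited.** Call a block *bad* if, in some regular round, it is the parent for a point $x$ with $|\hat\tau(x)-Ih(x)|>3\beta$. If that block is audited, (E2) forces a correction in that round. By (E1), at most $11n\ell$ bad blocks are audited.

We extend this to all blocks by sample compression (Littlestone and Warmuth, 1986). Condition on the noise sequence and on the option chosen in step 5 in each round. The audit indicators are still independent. Record each correction by its round, its menu position and its direction.

Given this record, the voter weights, the sample stores, the round types and the medians can all be computed without the audit indicators. Indeed, the weights and sample stores change only in steps 4 and 5(a). The record therefore determines the set of bad blocks. There are at most $(3KT)^{11n}$ records with at most $11n$ corrections.

For a fixed set of $b$ blocks, Chernoff's bound shows that at most $b\rho/(2K)$ are audited with probability at most $e^{-b\rho/(8K)}$. Take a union bound over records. Outside a further event of probability $1/T$, the number $b$ of bad blocks satisfies

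$$b\rho/K\le\max\big\{22n\ell,\ 88n\log(3KT)+8\log T\big\}.$$

Thus $b=\tilde O(N/\rho)$. A block is the parent of at most $k$ visits, because each of them enlarges the next block. So at most $\tilde O(Nk/\rho)$ rounds have a bad parent.

**Young visits.** In a regular round, let $e'_t$ be the amount by which the largest error of $\hat f^0$ exceeds $4\beta$, or zero if it does not. Apply Theorem 2 with $p=1/(4q\sqrt K)$. By (E3),

$$\mathbb E\sum_te'_t\le\frac{20\,q\sqrt K\,\log|\mathcal B_0|}{\beta}+O(1)=\tilde O(N/\varepsilon).$$

On a young visit, $|\hat\tau-Ih|\le q(4\beta+e'_t)$.

**The final forecast.** Consider the true expert of $\mathrm{Agg}_1$. By (5), its error before clipping is at most $|\hat\tau-Ih|+\beta$. In a round with no bad parent, this is at most $\varepsilon+qe'_t$.

Let $e_t$ be the $t$-th summand of $X_{\rm in}$. The clipping interval has length at most $8\Lambda\varepsilon$, and its distance from $h(x)$ is at most $e_t$. After clipping, the expert's error therefore exceeds $\varepsilon$ by at most

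$$e_t+qe'_t+8\Lambda\varepsilon\,\mathbb 1\{\text{round }t\text{ has a bad parent}\}.$$

Apply Theorem 2 with $p=\rho/(4K)$. Passed rounds are regular, so

$$\mathbb EX_{\rm out}\le\frac{20N}{\rho\varepsilon}+2X_{\rm in}+\tilde O\Big(\frac N\varepsilon+\frac{\varepsilon Nk}{\rho}\Big)=2X_{\rm in}+\tilde O\Big(\frac{N}{\rho\varepsilon}\Big).$$

Finally, $N/(\rho\varepsilon)=\max\{N/\varepsilon,\sqrt{TN}\}$. ∎

### D.3 Proof of Theorem 3

Give each level its own independent copy of the noise sequence. This does not change the law of the interaction, because the level that keeps a round is determined before the reward is drawn.

The input to level $j$ then depends only on the randomness of earlier levels, so Lemma 4 applies conditionally on it. Write $Z_j$ and $X_j$ for its kept rounds and its $X_{\rm out}$. Its $X_{\rm in}$ is at most $X_{j-1}$, where $X_0=0$.

Every exponent of $1/\varepsilon$ in $N_K$ is at least $D/(D+s)\ge1/(s+1)$. Hence $N_K(\varepsilon_{j+1})\ge4N_K(\varepsilon_j)$ and $F(\varepsilon_{j+1})\ge2F(\varepsilon_j)$. Therefore

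$$\mathbb EX_j\le\sum_{i\le j}2^{j-i}\,\tilde O(F(\varepsilon_i))=\tilde O(F(\varepsilon_J)).$$

Suppose level $j$ passes a round, and let $e^j$ be that round's summand in $X_j$. The elimination rule gives

$$\max_{A^{j+1}}h\ge\max_{A^j}h-2e^j,\qquad \min_{A^{j+1}}h\ge\max_{A^j}h-16\varepsilon_j-2e^j.$$

For the first inequality, either a best point of $A^j$ survives, or the maximizer of $\hat h^j$ beats its forecast by more than $8\varepsilon_j$.

A round played from $A^{j+1}$ thus has regret at most $16\varepsilon_j+2\sum_{i\le j}e^i$. This also holds for $j=0$, with $\varepsilon_0=1$. Summing over rounds,

$$\mathbb ER(T)\le16\varepsilon_JT+\sum_{j=1}^J\big(16\Lambda\varepsilon_j\,\mathbb EZ_j+2\,\mathbb EX_j\big)=\tilde O\big(\varepsilon_JT+F(\varepsilon_J)\big).$$

Since $\varepsilon_*/\Lambda\le\varepsilon_J\le\varepsilon_*$, this is $\tilde O(\sqrt{TN^*})$. ∎

## E Proof of Theorems 4 and 5

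### E.1 Two Lemmas

The first lemma uses the Radon representation of nets, as in Mao et al. (2024).

**Lemma 5.** *For every $N$ there are points $x_1,\dots,x_N\in\mathbb S^{d-1}$, a finitely supported probability measure $\mu$ on the sphere, and functions $a_1,\dots,a_N$ such that*
$$\int a_i(w)\,\sigma_s(w^\top x_j)\,d\mu(w)=\mathbb 1\{i=j\},$$
$$\|a_i\|_{L^1(\mu)}\le CN^{s/D},\qquad\Big\|\sum_iv_ia_i\Big\|_{L^2(\mu)}\le CN^{\frac{2s+1}{2D}}\|v\|_2\quad\text{for all }v\in\mathbb R^N .$$

*Proof.* For $g\in C_c^\infty(\mathbb R^D)$, Fourier inversion in polar coordinates gives

$$g(z)=\int_{\mathbb S^{D-1}}g_\omega(\omega^\top z)\,d\omega,\qquad g_\omega(u)=c_D\int_{\mathbb R}e^{itu}\,\hat g(t\omega)\,|t|^{D-1}dt .$$

The polynomials $(u+1+j)^s$, $0\le j\le s$, span those of degree at most $s$. So Taylor's formula at $-1$ gives, for $|u|\le1$,

$$g_\omega(u)=\sum_{j=0}^sc_j(\omega)\,\sigma_s(u+1+j)+\frac1{s!}\int_{-1}^1g_\omega^{(s+1)}(b)\,\sigma_s(u-b)\,db .$$

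The $c_j(\omega)$ are linear in $g$ and bounded by $C\sum_{m\le s+1}\|g_\omega^{(m)}\|_{L^1[-1,1]}$. On the unit ball, we thus have $g(z)=\int a_g(\omega,b)\,\sigma_s(\omega^\top z-b)\,d\mu$ for a fixed probability measure $\mu$ with $|b|\le s+1$. The density $a_g$ is linear in $g$, and

$$\|a_g\|^p_{L^p(\mu)}\le C\sum_{m\le s+1}\int\|g_\omega^{(m)}\|^p_{L^p(\mathbb R)}\,d\omega\qquad(p=1,2).\tag{6}$$

Choose $2\delta$-separated points $z_1,\dots,z_N$ in the unit ball, with $\delta=cN^{-1/D}\le 1$. Let $\kappa$ be a smooth radial function supported in the unit ball, with $\kappa(0)=1$. Put $g_i=\kappa((\cdot-z_i)/\delta)$.

*The $L^1$ bound.* The profile $(g_i)_\omega$ is a translate of $\kappa_\omega(\cdot/\delta)$. Each $\kappa_\omega^{(m)}$ is integrable, since its Fourier transform lies in $H^1(\mathbb R)$. So (6) gives $\|a_{g_i}\|_1\le C\delta^{-s}$.

*The $L^2$ bound.* Let $g=\sum_iv_ig_i$. The bumps have disjoint interiors, so $\int|\hat g(\xi)|^2|\xi|^j\,d\xi\le C\delta^{D-j}\|v\|_2^2$ for even $j$. Cauchy–Schwarz extends this to odd $j$. By Plancherel, the $m$-th term of (6) is a constant times this integral with $j=2m+D-1$. Hence $\|a_g\|_2^2\le C\delta^{-2s-1}\|v\|_2^2$.

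Now let $x_j$ and $w$ be $(z_j,1)$ and $(\omega,-b)$, normalized to unit length. By homogeneity, this changes the neurons by factors bounded above and below, which we absorb into the $a_i$. The conclusions involve finitely many integrals, so by Carathéodory's theorem $\mu$ may be taken finitely supported. ∎

**Lemma 6.** *Show each of $n\le T$ disjoint menus of $K'\ge2$ points for $T'=\lfloor T/n\rfloor$ rounds, with standard Gaussian noise. In each menu, raise the mean of one independently and uniformly chosen point by $\varepsilon$ above a known common value. If $\varepsilon\le\frac12\sqrt{K'/T'}$, every policy has average regret at least $\varepsilon nT'/4$ on these rounds.*

*Proof.* This is the argument of Auer et al. (2002). Fix a menu and condition on the raised points of the others. Let $T_a$ count the plays of its point $a$. Write $\mathbb E_a$ when $a$ is raised and $\mathbb E_0$ when none of its points is.

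Pinsker's inequality gives $\mathbb E_aT_a\le\mathbb E_0T_a+\frac12T'\varepsilon\sqrt{\mathbb E_0T_a}$. The average over $a$ is at most $T'/K'+\frac12T'\varepsilon\sqrt{T'/K'}\le3T'/4$. ∎

In both proofs below, menus are padded to size $K$ by repetition, and the last $T-nT'$ rounds offer identical contexts. Note that $nT'\ge T/2$.

### E.2 Proof of Theorem 4

If $K\ge T^{D/(D+2s)}$, take $K'=\lceil N^*\rceil$ and $n=1$. Otherwise $N^*\ge K$, and we take $K'=K$ and $n=\lfloor N^*/K\rfloor$. In both cases $N=nK'$ is within a factor $2$ of $N^*$.

Split the points of Lemma 5 into $n$ menus, and put $\varepsilon=c\sqrt{N^*/T}$. For any choice of one point per menu, Lemma 5 gives a net equal to $\varepsilon$ at the chosen points and to $0$ at the others. Its norm is at most

$$C\varepsilon\min\big\{nN^{s/D},\ \sqrt n\,N^{\frac{2s+1}{2D}}\big\}.$$

If $N^*$ equals $T^{D/(D+2s)}$ or $(K^2T)^{D/(3D+2s)}$, the first entry of the minimum is $O(\sqrt{T/N^*})$. If $N^*=(KT)^{D/(2D+2s+1)}$, the second entry is. For small $c$, all these nets lie in $\mathcal F_s$ and Lemma 6 applies. It gives regret at least $\varepsilon T/8$. ∎

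### E.3 Proof of Theorem 5

Let $n=\lceil T^{D/(D+2s+1)}\rceil$. Apply Lemma 5 with $N=2n$, use the menus $\{x_{2i-1},x_{2i}\}$, and put $b_i=(a_{2i-1}-a_{2i})/2$. With $M=Cn^{(2s+1)/(2D)}$, the dual of the $L^2$ bound is

$$\sum_i\Big\|\int b_iY\,d\mu\Big\|^2\le M^2\int\|Y\|^2d\mu .\tag{7}$$

This holds for scalar $Y$, and hence coordinatewise for $Y$ with values in a Hilbert space.

Let $g_w\in\mathcal H$ be the assumed approximation of the neuron $w$. For uniformly random $v\in\{\pm1\}^n$, define

$$h_v=\varepsilon\sum_iv_i\int b_i(w)\,\sigma_s(w^\top\cdot)\,d\mu,\qquad g_v=\varepsilon\sum_iv_i\int b_i(w)\,g_w\,d\mu .$$

On menu $i$, the function $h_v$ takes the values $\pm\varepsilon v_i/2$. By (7), $\mathbb E\|g_v\|_{\mathcal H}^2\le\varepsilon^2M^2B^2$. Also by (7), each $(h_v-g_v)(x_j)$ is a Rademacher sum whose squared coefficients total at most $\varepsilon^2M^2\zeta^2$.

Take $\varepsilon=c/(M\sqrt{\log 2n})$ with $c$ small. By the inequalities of Markov and Hoeffding, with probability at least $7/8$ we have $\|g_v\|_{\mathcal H}\le B$ and $|h_v-g_v|\le\zeta$ at all $2n$ points.

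Since $n^{-(2s+1)/D}\le n/T$, Lemma 6 applies and gives average regret at least $\varepsilon nT'/4$. The regret never exceeds $\varepsilon nT'$, so the exceptional $v$ contribute at most $\varepsilon nT'/8$. Some admissible $v$ therefore has regret at least

$$\varepsilon T/16=\tilde\Omega\Big(T^{\frac{2d+2s-1}{2d+4s}}\Big).\qquad∎$$
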